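# WORST-CASE LAST-ITERATE EXPONENTS OF THE SUBGRADIENT EXTRAGRADIENT METHOD FOR MONOTONE VARIATIONAL INEQUALITIES IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the residual of the last iterate of the subgradient extragradient method for solvable variational inequalities whose mapping is monotone on the feasible set. For nonincreasing steps that pass the usual local Lipschitz test with parameter $\mu<1$, we prove that the residual, scaled by the step, is $O(N^{-(1-\mu^2)/2})$ and that this exponent is best possible. For an $L$-Lipschitz mapping and a constant step $r<1/L$, the worst-case exponent lies between $(1-(rL)^2)/2$ and $(1-(rL)^4)/2$. It stays strictly below $1/2$ even for mappings that are monotone on the whole space. Thus the $N^{-1/2}$ last-iterate bound of Korpelevich's method is lost, at every such step, when the second projection is taken onto a half-space. The examples depend on $N$, and their dimension is not fixed.

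**Keywords.** Subgradient extragradient method; Mixed equilibrium problem; Variational inequality; Last iterate; Lower bound.

**2020 Mathematics Subject Classification.** 47H05, 47J25, 49J40, 65K15.

## 1. INTRODUCTION

This paper asks how far the convergence estimates for the subgradient extragradient method can be improved. We begin with the problems that the method is meant to solve.

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Given a mapping $A$ and bifunctions $F,\phi$, the *mixed equilibrium problem* (MEP) asks for $x\in C$ with
$$F(x,y)+\langle Ax,y-x\rangle+\phi(y,x)-\phi(x,x)\ge0,\quad\forall y\in C.\tag{1.1}$$
For $F\equiv\phi\equiv0$, it becomes the *variational inequality problem* (VIP)
$$\langle Ax,y-x\rangle\ge0,\quad\forall y\in C,\tag{1.2}$$
whose solution set we denote by $\Gamma$. We measure the error at $y\in C$ by
$$\operatorname{res}(y)=\operatorname{dist}\big(0,\,Ay+N_C(y)\big),$$
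where $N_C$ is the normal cone.

In 1976, Korpelevich [7] proposed the extragradient method
$$y^n=P_C(x^n-rAx^n),\qquad x^{n+1}=P_C(x^n-rAy^n).\tag{1.3}$$
In 2000, Tseng [12] replaced its second step by
$$x^{n+1}=y^n+r(Ax^n-Ay^n).\tag{1.4}$$
In 2011, Censor, Gibali and Reich [2] instead replaced $C$ in the second step by a half-space. They proved weak convergence when $A$ is monotone on $C$ and $L$-Lipschitz on $H$, $\Gamma\ne\emptyset$ and $rL<1$.

In 2019, Farid [3] formulated this subgradient extragradient method for (1.1). His basic estimate [3, Theorem 3.1] gives, for (1.2) and a constant step,
$$\min_{n\le N}\|x^n-y^n\|^2\le\frac{\operatorname{dist}(x^0,\Gamma)^2}{(1-(rL)^2)(N+1)}.\tag{1.5}$$
We ask whether the minimum in (1.5) can be replaced by the last term.

For (1.3), the last residual is known to be $O(N^{-1/2})$. See Golowich et al. [4] and Gorbunov, Loizou and Gidel [5] for unconstrained problems, and Cai, Oikonomou and Zheng [1] for constrained ones. The rate persists for resolvents of 3-cyclically monotone operators [11, 13], which correspond to the 2-monotone bifunctions of [3]. For (1.4), best-iterate bounds are given in [8, 11], and [13] shows that its descent inequality for (1.3) fails for (1.4). We know of no published last-iterate exponent for the half-space method under the hypotheses of [2].

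The analysis behind (1.5) uses the Lipschitz condition only through
$$r_n\|Ax^n-Ay^n\|\le\mu\|x^n-y^n\|,\qquad0<\mu<1.\tag{1.6}$$
This is also the acceptance test of the standard backtracking rules [6, 12]. We prove the following for (1.2), with $A$ monotone on $C$ and $\Gamma\neq\emptyset$.

1. For nonincreasing steps satisfying (1.6), the exact worst-case exponent of $r_N\operatorname{res}(y^N)$ is $(1-\mu^2)/2$.
2. If $A$ is $L$-Lipschitz on $H$ and $r_nL\equiv\ell<1$, the exponent lies in $[(1-\ell^2)/2,\,(1-\ell^4)/2]$.
3. If, in addition, $A$ is monotone on $H$, the exponent is still at most $(1-c_0\ell^4)/2$, with an absolute constant $c_0>0$.

Since (1.2) is a case of (1.1), the lower bounds limit any improvement of the results of [3]. The upper bound is not claimed for nonzero $F$ or $\phi$, where the half-space of [3] need not contain $C$.

The upper bound uses a moving comparison point, an idea applied to the subgradient method by Zamani and Glineur [15]. Here that point must average both past and future iterates, because monotonicity can only be used with symmetric weights. The lower bounds superpose slow rotations, which are the hard examples in [4]. They then extend prescribed data by Kirszbraun's theorem, as in operator interpolation [9].

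Section 2 collects the tools. Section 3 contains the algorithm, the upper bound and the examples. Section 4 concludes.

## 2. PRELIMINARIES

We write $P_C$ for the metric projection onto $C$. It is nonexpansive, and $x-P_Cx\in N_C(P_Cx)$. If $C$ is a closed subspace, then $\operatorname{res}(y)=\|P_CAy\|$.

**Definition 2.1.** A mapping $A:H\to H$ is *monotone on* $D\subseteq H$ if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in D$.

If $A$ is monotone on $C$, then $A+N_C$ is a monotone operator whose set of zeros is $\Gamma$.

**Lemma 2.1** (Kirszbraun–Valentine [14]). *An $L$-Lipschitz mapping from a subset of $H$ into $H$ has an $L$-Lipschitz extension to $H$.*

**Lemma 2.2.** *For every nondegenerate compact interval $I\subset(0,\infty)$, there is $c>0$ such that $\int_I\sin^2(\tau\xi)\,d\xi\ge c\min\{1,\tau^2\}$ for all $\tau\in\mathbb R$.*

*Proof.* The integral is continuous in $\tau$ and positive for $\tau\ne0$. It is asymptotic to $\tau^2\int_I\xi^2d\xi$ at $0$ and tends to $|I|/2$ at infinity. □

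**Lemma 2.3.** *Let $u,y^n,g^n\in H$, $0\le n\le N$, satisfy*
$$\langle g^n-g^j,y^n-y^j\rangle\ge0,\qquad\langle g^n,y^n-u\rangle\ge0\tag{2.1}$$
*for all $n,j$. Let $a_n,b_n>0$ for $0\le n\le N$, and put $z^{-1}=u$. Then the system*
$$b_{n+1}(z^n-z^{n+1})=b_n(z^{n-1}-z^n)+a_n(y^n-z^n),\quad0\le n\le N,\tag{2.2}$$
*whose left side is read as $0$ for $n=N$, has a solution $z^0,\dots,z^N$. This solution satisfies $\sum_{n=0}^Na_n\langle g^n,y^n-z^n\rangle\ge0$.*

*Proof.* We may assume $u=0$. Then (2.2) reads $Gz=\Theta y$, where $\Theta=\operatorname{diag}(a_n)$. The matrix $G$ is symmetric, has nonpositive off-diagonal entries, and satisfies $G\mathbf1\ge\Theta\mathbf1>0$. Hence it is strictly diagonally dominant, and $G^{-1}$ exists and has nonnegative entries.

It follows that $W=\Theta G^{-1}\Theta$ is symmetric, has nonnegative entries, and satisfies $W\mathbf1\le\Theta\mathbf1$. Since $\Theta z=Wy$, the sum in the statement equals
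$$\frac12\sum_{n,j}W_{nj}\langle g^n-g^j,y^n-y^j\rangle+\sum_n\Big(a_n-\sum_jW_{nj}\Big)\langle g^n,y^n\rangle\ge0.\qquad\square$$

## 3. MAIN RESULTS

Let $A:H\to H$. The following is the method of [2] with variable steps, and is Algorithm 3.1 of [3] with $F\equiv\phi\equiv0$.

**Algorithm 3.1.**

**Initialization:** Take $x^0\in H$.

**Iterative Steps:** From $x^n$ and a step $r_n>0$, compute
$$\begin{aligned}y^n&=P_C(x^n-r_nAx^n),\qquad\nu^n=x^n-r_nAx^n-y^n,\\Q_n&=\{w\in H:\langle\nu^n,w-y^n\rangle\le0\},\\x^{n+1}&=P_{Q_n}(x^n-r_nAy^n).\end{aligned}$$

**Theorem 3.1.** *Let $A$ be monotone on $C$ and let $u\in\Gamma$. Suppose that $r_0\ge\dots\ge r_N$ and that (1.6) holds for $0\le n\le N$. Put $\gamma=1-\mu^2$. Then*
$$\frac{r_N^2\operatorname{res}(y^N)^2}{(1+\mu)^2}\le\|x^N-y^N\|^2\le\frac2\gamma\Big(\frac2{N+3}\Big)^{\gamma}\|x^0-u\|^2.\tag{3.1}$$

*Proof.* We have $\nu^n\in N_C(y^n)$ and
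$$r_nAy^n+\nu^n=x^n-y^n-r_n(Ax^n-Ay^n).$$
With (1.6), this gives the first inequality.

Projection onto $Q_n$ subtracts a nonnegative multiple of $\nu^n$. Also $y^n=P_{Q_n}(x^n-r_nAx^n)$, and $P_{Q_n}$ is nonexpansive. Therefore
$$x^n-x^{n+1}=r_ng^n,\qquad\|x^{n+1}-y^n\|\le\mu\|x^n-y^n\|,\tag{3.2}$$
with $g^n\in Ay^n+N_C(y^n)$. In particular, (2.1) holds. For every $z\in H$,
$$\begin{aligned}2r_n\langle g^n,y^n-z\rangle&=\|x^n-z\|^2-\|x^{n+1}-z\|^2-\|x^n-y^n\|^2+\|x^{n+1}-y^n\|^2\\&\le\|x^n-z\|^2-\|x^{n+1}-z\|^2-\gamma\|x^n-y^n\|^2.\end{aligned}\tag{3.3}$$

Put $\theta_N=1$ and, for $0\le n\le N$,
$$s_n=N+2-n,\qquad\theta_{n-1}=\Big(1-\frac\gamma{s_n}\Big)\theta_n,\qquad\kappa_n=\frac{s_n\theta_{n-1}}\gamma.$$
Take $z^n$ from Lemma 2.3 with $a_n=r_n\theta_n$ and $b_n=r_n\kappa_n$, and set
$$v^n=z^{n-1}-z^n,\qquad\Delta_n=\theta_n\|x^n-z^n\|^2-\theta_{n-1}\|x^n-z^{n-1}\|^2.$$
Apply (3.3) with $z=z^n$, multiply by $\theta_n$ and sum. After dropping the term $-\|x^{N+1}-z^N\|^2$, Lemma 2.3 yields
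$$0\le\theta_{-1}\|x^0-u\|^2+\sum_{n=0}^N\big(\Delta_n-\gamma\theta_n\|x^n-y^n\|^2\big).\tag{3.4}$$

Expanding in $x^n-z^n$ and $v^n$ verifies the identity
$$\Delta_n=\frac{\gamma\theta_n}{s_n}\Big\|x^n-z^n+\frac{\kappa_n}{\theta_n}v^n\Big\|^2-\kappa_n\|v^n\|^2.$$
For $n<N$, equation (2.2) shows that the vector in the first norm is
$$x^n-y^n+(s_n-1)\frac{r_{n+1}}{\gamma r_n}v^{n+1}.$$
Using $\|v+(s-1)w\|^2\le s\|v\|^2+s(s-1)\|w\|^2$ and $r_{n+1}\le r_n$, we get
$$\Delta_n\le\gamma\theta_n\|x^n-y^n\|^2+\kappa_{n+1}\|v^{n+1}\|^2-\kappa_n\|v^n\|^2.$$
For $n=N$, the same vector is $x^N-y^N$, so $\Delta_N=\frac\gamma2\|x^N-y^N\|^2-\kappa_N\|v^N\|^2$. The sum in (3.4) now telescopes, and
$$\frac\gamma2\|x^N-y^N\|^2\le\theta_{-1}\|x^0-u\|^2.$$
Finally,
$$\theta_{-1}=\prod_{s=2}^{N+2}\Big(1-\frac\gamma s\Big)\le\exp\Big(-\gamma\sum_{s=2}^{N+2}\frac1s\Big)\le\Big(\frac2{N+3}\Big)^\gamma.\qquad\square$$

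We turn to the examples. In them, a rotation of frequency $\omega$ is excited about $\omega^{-2}$ steps before the end of the run.

Call $h\in C_c^\infty(\mathbb R;\mathbb C)$ a *profile* if $h$ and $h'+h/2$ have no zero in $[0,1/8]$. Fix a profile $h$, a number $S\ge1$ with $h=0$ on $[S,\infty)$, and numbers $\beta\in(0,1)$ and $\eta\in(0,1/10]$. For integers $T\ge S+1$ and $N\ge1$, put
$$t_n=T+N+1-n\quad(0\le n\le N+1),\qquad\Omega=\Big[\sqrt{\eta/t_0},\ \sqrt{(S+1)/T}\Big].$$
Let $X=L^2(\Omega,\mathfrak m;\mathbb C)$, where $d\mathfrak m=2\omega^{2\beta-1}d\omega$, with the real inner product $\operatorname{Re}\int f\bar g\,d\mathfrak m$. Multiplication by $i\omega$ is an invertible skew operator $M$ on $X$, and $\|M\|=\sqrt{(S+1)/T}$.

A *symbol* is a smooth function $\varphi(s,\omega)$ on $[0,\infty)\times[0,1]$ that vanishes for $s\ge S+1$. Write
$$[\varphi]_t(\omega)=\varphi(t\omega^2,\omega)e^{it\omega},\qquad\lambda(t,t')=\min\{1,|t-t'|/\sqrt t\},$$
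and define
$$p(t)=M^{-1}[h]_t,\qquad q(t)=M^{-1}\big(p(t)-p(t-1)\big),\qquad d(t)=p(t)-q(t).$$
A subscript $n$ means evaluation at $t_n$. Thus
$$q_n=p_n-d_n,\qquad p_{n+1}=p_n-Mq_n.\tag{3.5}$$
Below, $K$ and $c$ are positive constants that may change from line to line and do not depend on $T,N,t,t'$. The phrase "for large $T$" always refers to a threshold independent of $N$.

**Lemma 3.1.** *Let $\varphi$ be a symbol and let $t,t'\in[T,t_0]$.*

(i) *$\|\omega^j[\varphi]_t\|\le Kt^{-(\beta+j)/2}$ for $j=0,1,2$. If $\varphi$ does not depend on $\omega$, then*
$$\|[\varphi]_t\|^2=t^{-\beta}\int_{\eta t/t_0}^\infty|\varphi(s)|^2s^{\beta-1}ds.$$

(ii) *$|[\varphi]_t-[\varphi]_{t'}|\le K\min\{1,\omega|t-t'|\}$ pointwise. If $t\le t'$, then $\|[\varphi]_t-[\varphi]_{t'}\|\le Kt^{-\beta/2}\lambda(t,t')$.*

(iii) *$d(t)=[h'+h/2]_t+\omega[\rho]_t$ for a symbol $\rho$ depending only on $h$. For large $T$, both $\|d(t)\|$ and $\|Mq(t)\|$ are at least $ct^{-\beta/2}$.*

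(iv) *If $h$ is real and $t\le t'$, then $\|p(t)-p(t')\|\ge ct^{(1-\beta)/2}\lambda(t,t')$.*

*Proof.* Part (i) follows from the substitution $s=t\omega^2$.

For (ii), use $\frac d{dt}[\varphi]_t=\omega[i\varphi+\omega\partial_s\varphi]_t$. When $t\le t'$, both functions vanish where $t\omega^2\ge S+1$, which gives the norm bound.

For (iii), direct calculation with $s=t\omega^2$ gives
$$d(t)=e^{it\omega}\,\omega^{-2}\big((1-i\omega)h(s)-e^{-i\omega}h(s-\omega^2)\big).$$
Taylor's formula in $\omega$ yields the expansion. The lower bounds follow from (i), the definition of a profile, and $Mq(t)=[h]_t-Md(t)$.

For real $h$, we have $|p(t)-p(t')|\ge\omega^{-1}|h(t\omega^2)|\,|\sin((t-t')\omega)|$. Integrating the square over $1/10\le t\omega^2\le1/8$ and using Lemma 2.2 proves (iv). □

We now turn these sequences into a run of the algorithm. Let
$$H=X\oplus X\oplus\mathbb R,\qquad C=X\oplus\{0\}\oplus\{0\},$$
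and fix $a,\alpha\in(0,1)$. For a large number $Z$, put $\zeta_0=0$ and, for $0\le n\le N$, let $\zeta_{n+1}$ be the root of smaller modulus of
$$(Z+\zeta_n-\zeta_{n+1})\zeta_{n+1}+\langle ad_n-\alpha q_n-ad_{n+1},\,ad_{n+1}\rangle=0.\tag{3.6}$$
For fixed $T$ and $N$, induction shows that these roots are real for large $Z$ and tend to $0$ as $Z\to\infty$. Set
$$x^n=(p_n,ad_n,\zeta_n),\qquad y^n=(q_n,0,0).$$

**Lemma 3.2.** *Suppose that $A:H\to H$ satisfies $A0=(0,0,-Z)$ and, for $0\le n\le N$,*
$$Ax^n=(d_n,\ \alpha q_n+ad_{n+1},\ \zeta_{n+1}-Z),\qquad Ay^n=(Mq_n,\ \alpha q_n,\ -Z).\tag{3.7}$$
*Then $0\in\Gamma$, and the points $x^n,y^n$ are generated by Algorithm 3.1 with $r_n=1$. For large $T$, there is $c_T>0$, independent of $N$ and $Z$, such that*
$$\operatorname{res}(y^N)^2\ge c_TN^{\beta-1}\|x^0\|^2>0.$$

*Proof.* Since $A0\perp C$, we have $0\in\Gamma$. By (3.5) and (3.7),
$$P_C(x^n-Ax^n)=y^n,\qquad Ax^n-Ay^n=x^{n+1}-y^n.\tag{3.8}$$
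Hence $x^n-Ay^n=x^{n+1}+\nu^n$. Equation (3.6) says that $\langle\nu^n,x^{n+1}-y^n\rangle=0$. Therefore $P_{Q_n}(x^n-Ay^n)=x^{n+1}$.

By Lemma 3.1(iii), $x^0\ne0$ and $\operatorname{res}(y^N)^2=\|Mq_N\|^2\ge c(T+1)^{-\beta}$. Since $\|M^{-1}\|^2=t_0/\eta$, Lemma 3.1(i) gives
$$\|x^0\|^2\le Kt_0^{1-\beta}\le K(T+2)^{1-\beta}N^{1-\beta}.\qquad\square$$

**Theorem 3.2.** *Let $0<\mu<1$, let $r,L>0$ satisfy $\ell:=rL\ge\mu$, and let*
$$0<\beta<\frac{\ell^2\mu^2}{\ell^2+1-\mu^2}.$$
*There is $c>0$ with the following property. For every $N\ge1$, there are a real Hilbert space $H$, a closed subspace $C$, a point $x^0\ne0$, and an $L$-Lipschitz mapping $A:H\to H$ that is monotone on $C$, such that $0\in\Gamma$ and Algorithm 3.1 with $r_n\equiv r$ satisfies (1.6) for $n\le N$ and*
$$r^2\operatorname{res}(y^N)^2\ge cN^{\beta-1}\|x^0\|^2.\tag{3.9}$$

*Proof.* By rescaling $A$, we may assume $r=1$. Choose $a,\sigma>0$ with
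$$\beta<\sigma^2<\ell^2a^2,\qquad a^2(\ell^2+1-\mu^2)<\mu^2,$$
and put $\alpha=a$. Then $a<\mu$, and
$$\ell_1:=\max\{a,\sigma/a\}<\ell,\qquad\sigma^2+a^2<\mu^2(1+a^2).\tag{3.10}$$

The function $h_0(s)=(1-\beta+s)e^{-s/2}$ satisfies
$$h_0'+h_0/2=e^{-s/2},\qquad h_0'-h_0/2=(\beta-s)e^{-s/2}.$$
The gamma distribution with shape $\beta$ has mean and variance $\beta$. Hence
$$\int_0^\infty(h_0'-h_0/2)^2s^{\beta-1}ds=\beta\int_0^\infty(h_0'+h_0/2)^2s^{\beta-1}ds.$$
Obtain a real profile $h$ by multiplying $h_0$ by a smooth cutoff, with bounded derivative, that equals $1$ on a long interval $[0,S-1]$. For $S$ large and $\eta$ small, the ratio of the two integrals for $h$ stays below a number smaller than $\sigma^2$, for every lower limit of integration in $[0,\eta]$.

Put $e_n=d_n-Mp_n=[h'-h/2]_{t_n}+\omega[\rho]_{t_n}$. For large $T$ and $n,j\le N$, Lemma 3.1 gives
$$\|e_n\|\le\sigma\|d_n\|,\qquad\|d_{n+1}-d_n\|\le KT^{-1/2}\|d_n\|,\tag{3.11}$$
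$$\|e_n-e_j\|+\|d_n-d_j\|+\|d_{n+1}-d_{j+1}\|\le KT^{-1/2}\|p_n-p_j\|.\tag{3.12}$$
It also shows that the $p_n$ are distinct and that $x^n\notin C$.

Define $\Psi$ on $C\cup\{x^0,\dots,x^N\}$ by
$$\Psi(w,0,0)=(0,aw,0),\qquad\Psi x^n=(e_n,ap_n,0)+\big(0,a(d_{n+1}-d_n),\zeta_{n+1}\big).$$
Let $0<\varepsilon<(\ell-\ell_1)/2$. We take $T$ large, and then take $Z$ large in terms of $T$ and $N$.

By (3.11), the last vector in $\Psi x^n$ has norm at most $\varepsilon a\|d_n\|\le\varepsilon\operatorname{dist}(x^n,C)$. Moreover,
$$\|e_n\|^2+a^2\|p_n-w\|^2\le\ell_1^2\|x^n-(w,0,0)\|^2.$$
By (3.12), we also have $\|\Psi x^n-\Psi x^j\|\le(a+\varepsilon)\|p_n-p_j\|$. Thus $\Psi$ is $(\ell_1+\varepsilon)$-Lipschitz. Extend it by Lemma 2.1 and set
$$A(p,m,\zeta)=(Mp,0,-Z)+\Psi(p,m,\zeta).$$
This mapping is $\ell$-Lipschitz once $\|M\|\le\varepsilon$. It is monotone on $C$ because $M$ is skew. It satisfies the hypotheses of Lemma 3.2, which gives (3.9).

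Finally, $Ax^n-Ay^n=(e_n+Md_n,\,ad_{n+1},\,\zeta_{n+1})$. For large $T$ and $Z$, it follows that
$$\|Ax^n-Ay^n\|^2\le(\sigma^2+a^2+\varepsilon)\|d_n\|^2,\qquad\|x^n-y^n\|^2\ge(1+a^2)\|d_n\|^2.$$
By (3.10), condition (1.6) holds if $\varepsilon$ was chosen small enough. □

The mapping just constructed need not be monotone outside $C$. To obtain a mapping that is monotone on $H$, we use a complex profile.

**Lemma 3.3.** *There is an absolute constant $K_0\ge1$ with the following property. For $k\in[1,2]$ and $\beta\in(0,1/2]$, one can choose $h$ and $\eta$ so that $e(t)=kd(t)-Mp(t)$ satisfies the following, for large $T$ and all integers $t,t'\in[T,t_0]$:*

(a) *$\|d(t)\|^2\ge t^{-\beta}/(16\beta)$ and $\|e(t)\|^2\le K_0t^{-\beta}$;*

(b) *$\langle e(t),p(t)\rangle\ge0$ and $\langle e(t),p(t)-q(t')\rangle\ge-K_0t^{-\beta}$;*

(c) *$\langle e(t)-e(t'),p(t)-p(t')\rangle\ge\frac14t^{1/2-\beta}\lambda(t,t')^2$ if $t\le t'$.*

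*Proof.* **Step 1: the profile.** Fix real functions $\chi_0,\chi_1\in C_c^\infty(\mathbb R)$. Let $\chi_0$ equal $1$ on $[0,1/8]$, be nonincreasing on $[0,\infty)$, and vanish on $[1/4,\infty)$. Let $\chi_1\not\equiv0$ be supported in $(1/4,1/2)$.

Put $b=1/k-1/2\in[0,1/2]$ and $w(s)=e^{2bs}s^{\beta-1}$. Since $w'<0$ on $(0,1/2)$,
$$\int_0^\infty w\,(\chi_0^2)'\,ds<0<-\int_0^\infty w'\chi_1^2\,ds=\int_0^\infty w\,(\chi_1^2)'\,ds.$$
Hence there is a unique $B>0$ with
$$\int_0^\infty w\,(\chi_0^2+B^2\chi_1^2)'\,ds=0.\tag{3.13}$$
This $B$ is a positive continuous function of $(b,\beta)\in[0,1/2]^2$, so it lies between two absolute positive constants. With $\Lambda>0$ to be chosen, set
$$h(s)=e^{bs}\big(\chi_0(s)+B\chi_1(s)e^{-i\Lambda s}\big),\qquad\eta=10^{-1/\beta}.$$
By Lemma 3.1(iii),
$$e(t)=[E]_t+k\omega[\rho]_t,\qquad E=k(h'-bh).\tag{3.14}$$
On $[0,\infty)$, the function $E$ is supported in $[1/8,1/2]$, and
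$$iE\bar h=ke^{2bs}\Big(\Lambda B^2\chi_1^2+\frac i2(\chi_0^2+B^2\chi_1^2)'\Big).$$

For $\xi>0$, write $2i(E\bar h)(\xi^2)\,\xi^{2\beta-2}=\Lambda W_1(\xi)+iW_2(\xi)$ with $W_1,W_2$ real, and define
$$\Phi(\tau)=\int_0^\infty\big(\Lambda W_1(\xi)\cos\tau\xi+W_2(\xi)\sin\tau\xi\big)\,d\xi.$$
The functions $W_1,W_2$ do not depend on $\Lambda$ and are supported in $[8^{-1/2},2^{-1/2}]$. The function $W_1$ is nonnegative and exceeds an absolute positive constant on a fixed interval. The function $W_2$ is bounded by an absolute constant, and $\int\xi W_2\,d\xi=0$ by (3.13).

Consequently, $|\int W_2\sin\tau\xi\,d\xi|$ is at most an absolute multiple of $\min\{1,\tau^2\}$. By Lemma 2.2, we can fix an absolute $\Lambda$ such that
$$\Phi(0)-\Phi(\tau)\ge\min\{1,\tau^2\},\quad\forall\tau\in\mathbb R.\tag{3.15}$$
In particular, $\Phi'(0)=0$ and $\Phi''(0)\le-2$. Since $\Phi$ vanishes at infinity, $\Phi(0)\ge1$.

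Now $h$, $h'$ and $E$ are bounded by absolute constants. Part (a) follows from Lemma 3.1(i), (iii) and (3.14), because
$$\int_\eta^{1/8}|h'+h/2|^2s^{\beta-1}ds\ge\frac{8^{-1/2}-1/10}{4\beta}>\frac1{16\beta}.$$

**Step 2: a one-sided estimate.** Put $\tau=(t'-t)/\sqrt t$ and $\lambda=\lambda(t,t')=\min\{1,|\tau|\}$. The substitution $\xi=\sqrt t\,\omega$ gives $\langle[E]_t,p(t')\rangle=t^{1/2-\beta}\Phi_t(\tau)$, where
$$\Phi_t(\tau)=2\operatorname{Re}\int_0^\infty iE(\xi^2)\,\overline{h\big((1+\tau/\sqrt t)\xi^2\big)}\,e^{-i\tau\xi}\xi^{2\beta-2}d\xi.$$
We have $\Phi_t(0)=\Phi(0)$ and $|\Phi_t'(0)|\le K/\sqrt t$. As $t\to\infty$, $\Phi_t\to\Phi$ in $C^2$ on compact intervals. Since $h(s)$ and $sh'(s)$ are bounded, integration by parts in $\xi$ gives $|\Phi_t(\tau)|\le K/|\tau|$, uniformly in $t$.

For large $T$, we conclude that
$$\Phi_t(0)-\Phi_t(\tau)\ge\tfrac12\lambda^2-K\lambda/\sqrt t.$$
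Indeed, on a fixed neighborhood of $0$ this follows from $\Phi_t''\le-1$. For large $|\tau|$, it follows from $|\Phi_t(\tau)|\le1/2$. On the remaining compact set, it follows from (3.15) and uniform convergence.

By the pointwise bound in Lemma 3.1(ii), the second term of (3.14) contributes at most
$$k\int|[\rho]_t|\,\big|[h]_t-[h]_{t'}\big|\,d\mathfrak m\le Kt^{-\beta}\lambda$$
in absolute value. Thus, for either order of $t$ and $t'$,
$$\langle e(t),p(t)-p(t')\rangle\ge t^{-\beta}\Big(\tfrac12\sqrt t\,\lambda^2-K_1\lambda\Big)\ge-\tfrac12K_1^2t^{-\beta-1/2},\tag{3.16}$$
with $K_1$ independent of $T,N,t,t'$.

**Step 3: part (b).** For large $T$, the same formula gives
$$\langle e(t),p(t)\rangle\ge t^{1/2-\beta}\Phi(0)-Kt^{-\beta}\ge0.$$
For large $T$, both $\sup|d(t')|$ and $t^\beta\int|e(t)|\,d\mathfrak m$ are bounded by absolute constants. Hence so is $t^\beta|\langle e(t),d(t')\rangle|$. Since $q=p-d$, (3.16) proves (b).

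**Step 4: part (c).** Let $m=t'-t\ge1$ and assume $\sqrt T\ge8K_1$. If $m\ge8K_1$, add the first inequality of (3.16) to its version with $t$ and $t'$ interchanged. Since $\lambda(t',t)\le\lambda$ and $\sqrt t\,\lambda\ge8K_1$, the sum is at least
$$t^{-\beta}\big(\tfrac12\sqrt t\,\lambda^2-2K_1\lambda\big)\ge\tfrac14t^{1/2-\beta}\lambda^2.$$
If $m<8K_1$, Taylor's formula in $t$ and Lemma 3.1(i) give, in norm,
$$e(t')-e(t)=m\,i\omega[E]_t+O(t^{-\beta/2-1}),\qquad p(t')-p(t)=m[h]_t+O(t^{-\beta/2-1/2}).$$
Their inner product is $-\Phi''(0)m^2t^{-\beta-1/2}+O(t^{-\beta-1})$. For large $T$, this is at least $t^{1/2-\beta}\lambda^2$. □

**Theorem 3.3.** *There is an absolute constant $c_0>0$ with the following property. Let $r,L>0$ satisfy $\ell:=rL<1$, and put $\beta=c_0\ell^4$. For every $N\ge1$, there are a real Hilbert space $H$, a closed subspace $C$, a point $x^0\ne0$, and a mapping $A$ that is monotone and $L$-Lipschitz on all of $H$, such that $0\in\Gamma$ and Algorithm 3.1 with $r_n\equiv r$ satisfies (3.9). The constant $c>0$ depends only on $\ell$.*

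*Proof.* Assume $r=1$, and apply Lemma 3.3 with
$$a=\frac\ell4,\qquad\alpha=a(1-a),\qquad k=1+a\alpha,\qquad\beta=\frac{a^4}{64K_0}.$$
We seek $A$ in the form $A_0+\Psi$, where
$$A_0(p,m,\zeta)=(Mp-\alpha m,\ \alpha p,\ -Z).$$
The linear part of $A_0$ is skew, and its norm is at most $\ell/2$ for large $T$. The hypotheses of Lemma 3.2 hold if, for $n\le N$,
$$\Psi0=\Psi y^n=0,\qquad\Psi x^n=(e_n,f_n,\zeta_{n+1}),$$
where $e_n=kd_n-Mp_n$ and $f_n=a^2d_n+a(d_{n+1}-d_n)$.

We claim that any two of these finitely many points satisfy
$$J(x,x'):=\langle\Psi x-\Psi x',x-x'\rangle-\frac1{2a}\|\Psi x-\Psi x'\|^2\ge0.\tag{3.17}$$
This is trivial if both points lie in $C$. For the other pairs of distinct points, it suffices to prove strict inequality with all $\zeta_n$ replaced by $0$, and then to take $Z$ large.

Let $q\in\{0,q_0,\dots,q_N\}$ and $t=t_n$. By Lemma 3.3(a), (b) and Lemma 3.1(ii),
$$\begin{aligned}J\big(x^n,(q,0,0)\big)&=\langle e_n,p_n-q\rangle-\frac{\|e_n\|^2}{2a}+\frac{a^3}2\|d_n\|^2-\frac a2\|d_{n+1}-d_n\|^2\\&\ge t^{-\beta}\Big(-K_0-\frac{K_0}{2a}+\frac{2K_0}a-\frac KT\Big),\end{aligned}$$
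which is positive for large $T$.

Next, let $t=t_n<t_j$ and $\lambda=\lambda(t_n,t_j)$. By Lemma 3.1(ii), each of $e_n-e_j$, $f_n-f_j$ and $d_n-d_j$ has norm at most $Kt^{-\beta/2}\lambda$. Lemma 3.3(c) therefore gives
$$J(x^n,x^j)\ge t^{-\beta}\lambda^2\big(\tfrac14\sqrt t-K\big)>0$$
for large $T$. This proves (3.17).

Inequality (3.17) says exactly that $\Psi-aI$ is $a$-Lipschitz on the given points. Extend $\Psi-aI$ by Lemma 2.1. The resulting $\Psi$ is monotone on $H$ and has Lipschitz constant at most $2a=\ell/2$. Hence $A=A_0+\Psi$ is monotone and $\ell$-Lipschitz on $H$, and Lemma 3.2 gives (3.9). □

We now summarize the three theorems. Call $\varrho$ a *valid exponent* for a class of runs of Algorithm 3.1 if there is a constant $K$ such that
$$r_N\operatorname{res}(y^N)\le KN^{-\varrho}\operatorname{dist}(x^0,\Gamma)$$
for every $N\ge1$ and every run up to index $N$ in that class. Each class below ranges over all real Hilbert spaces and all problems (1.2) with $\Gamma\ne\emptyset$ that meet the stated conditions.

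**Corollary 3.1.** *Fix $\mu\in(0,1)$. For Lipschitz mappings that are monotone on $C$ and nonincreasing steps satisfying (1.6), the largest valid exponent is $(1-\mu^2)/2$. This remains true if $K$ is allowed to depend on $r_0L$.*

*Proof.* The exponent is valid by Theorem 3.1. Given $\varrho>(1-\mu^2)/2$, choose $\beta\in(0,\mu^2)$ with $1-\beta<2\varrho$. Theorem 3.2 applies with a sufficiently large $\ell$ that does not depend on $N$. Since $\operatorname{dist}(x^0,\Gamma)\le\|x^0\|$, the exponent $\varrho$ is not valid. □

**Corollary 3.2.** *Fix $\ell\in(0,1)$. For $L$-Lipschitz mappings that are monotone on $C$ and steps $r_n\equiv\ell/L$, the supremum $\varrho(\ell)$ of the valid exponents satisfies*
$$\frac{1-\ell^2}2\le\varrho(\ell)\le\frac{1-\ell^4}2.$$
*For mappings that are also monotone on $H$, the supremum lies in $[(1-\ell^2)/2,\,(1-c_0\ell^4)/2]$.*

*Proof.* Apply Theorems 3.1 and 3.2 with $\mu=\ell$, and then Theorem 3.3. □

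**Remark 3.1.** The proof of the second inequality in (3.1) uses only (2.1) and (3.2). It therefore applies to Tseng's method under (1.6), and to the hybrid proximal extragradient method [8, 10] with relative error $\mu$ and no enlargement, in both cases with nonincreasing steps. By (3.8), our examples are also runs of (1.4). Hence Corollaries 3.1 and 3.2 hold for Tseng's method as well.

**Remark 3.2.** The examples can be taken of dimension $O(N)$. Let $H'$ be spanned by $A0$, the vectors $x^n,y^n,Ax^n,Ay^n$ for $n\le N$, and the projections of all these onto $C$. Replacing $(H,C,A)$ by $(H',C\cap H',P_{H'}A)$ preserves the hypotheses, the iterates and their residuals.

## 4. CONCLUSIONS

The best-iterate estimate (1.5) cannot be improved to a last-iterate estimate of the same order. This holds for every constant step $r<1/L$, even when $C$ is a subspace and $A$ is monotone and Lipschitz on the whole space. A slower polynomial rate does hold. For mappings monotone on $C$ and nonincreasing steps under the local test (1.6), its exact exponent is $(1-\mu^2)/2$.

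We have not determined the exact exponent for a fixed value $\ell=rL<1$, where Corollary 3.2 leaves a gap between losses of order $\ell^4$ and $\ell^2$. Our lower bounds also leave open the rate in a fixed finite dimension.
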